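# Intervention Windows for Boundedly Rational Human Agents: An Exact Characterization of Chainworld Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

An AI agent that supports a person through a long, effortful task must decide at which stages its help is worth the cost. For the *chainworld* model of such a person, Nofshin et al. (2024) state that the optimal AI policies are the "three-window" policies, which intervene on a single interval of states. We show that this fails in general, because the AI may pay to *hold* a person away from disengagement without bringing them to the goal. We then solve the problem for any number $K$ of interventions. We give a necessary and sufficient condition for a policy to be optimal in some chainworld. Such a policy intervenes on at most $K+1$ intervals, and this is tight. The bound follows from a structure theorem that also covers noisy humans and state-dependent dynamics. Finally, we identify the chainworld dynamics that guarantee three windows: those in which disengagement is no more likely in the first state than elsewhere. For these dynamics, the guarantee extends to interventions with random effects.

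## 1 Introduction

Physical therapy, smoking cessation and online courses all demand effort now for a reward that comes much later. An AI agent can make that effort easier, for example by lowering its burden or by making the future more salient. These interventions are costly, and the AI has few interactions in which to learn whom they help. It is therefore useful to know in advance what an optimal intervention policy can look like.

Nofshin et al. [1] study this question in Behavior Model Reinforcement Learning (BMRL), where the AI temporarily changes the parameters of a human's Markov Decision Process (MDP). Their main theorem says that if the human's MDP is a chainworld, the optimal AI policy has three windows: the AI is idle, then intervenes, then is idle again. A converse says that every such policy comes from a chainworld. Together, these results are meant to identify the humans for whom a chainworld is a lossless substitute.

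Their analysis covers two interventions and a deterministic human. It also compares only two plans for the AI: push the human to the goal, or give up. There is a third plan, in which the AI intervenes only when the human slips back to a particular state. This postpones disengagement at a fraction of the cost of finishing the task.

In this paper, we account for all plans and weaken the assumptions on the human.

- **A general structure theorem (Theorem 1).** On any stretch of states where the human's behavior is constant, the AI's spending first falls and then rises. For chainworlds, with or without execution noise, this gives the tight bound of $K+1$ intervention windows.
- **The range of the three-window theorem (Theorem 2).** Three windows are guaranteed exactly when the first state carries no extra risk of disengagement. In that case interventions may have arbitrary monotone success probabilities.
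- **The exact policy class (Theorem 3).** We characterize the policies that chainworlds express. This class strictly contains the three-window class.

## 2 Related Works

*Interventions on human MDPs.* The closest work is [1], from which we take the model, the notion of AI equivalence and the closed-form human values. Shin et al. [2] observed intervention windows in an earlier model that has execution noise but no loss of progress. Moore et al. [3] study how well exponential discounting stands in for hyperbolic discounting when planning interventions. Other work optimizes interventions for biased humans in general MDPs [4, 5] and for present-biased humans in progress-based tasks [6]. To our knowledge, none of it revises or extends the characterization in [1].

*Control of one-dimensional processes.* Conditions for monotone optimal control of birth–death processes are classical [7], and effort also increases with progress in recent models of project management [8]. Our optimal policies need not be monotone. We borrow two standard ideas. One is to write the Bellman equation using value differences and a convex conjugate, as in queueing control [9]. The other is that a stationary policy in a deterministic MDP follows a path into a cycle (e.g. [10]). Holding is a cycle of this kind.

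## 3 The BMRL Setting with $K$ Interventions

### 3.1 Assumptions on the human agent

At each step the AI picks an action $a\in\{0,1,\dots,K\}$, where $0$ means staying *idle*. The human then *works* or *abstains*. An intervention affects only the current step.

**Definition 1 (Progress human).** There are states $0,\dots,N-1$, an absorbing goal $N$, and an absorbing disengagement state.

- Working in state $n$ leads to $n+1$ with probability $p_g(n)>0$.
- Abstaining leads to $n-1$ with probability $p_\ell(n)$, where $p_\ell(0)=0$. It leads to disengagement with probability $p_d(n)$, which is nonincreasing in $n$.
- With the remaining probability, the human stays at $n$.
- Under AI action $a$, the human works with probability $q(n,a)$, which is nondecreasing in $n$.

The human has *chainworld dynamics* if $p_g(n)=p_g$ for all $n$, $(p_\ell(n),p_d(n))=(p_\ell,p_d)$ for $n\ge1$, and $p_d(0)=p_{d0}\ge p_d$.

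**Definition 2 (Threshold human).** A threshold human has chainworld dynamics, thresholds $t_0,\dots,t_K\in\{-1,\dots,N-1\}$, and probabilities $q^-<q^+$ such that $q(n,a)=q^-$ for $n\le t_a$ and $q(n,a)=q^+$ for $n>t_a$. The human is *deterministic* if $(q^-,q^+)=(0,1)$.

We allow $t_a>t_0$, so interventions may backfire.

### 3.2 AI agent

The AI has discount $\beta\in(0,1)$ and terminal values $R_g>0$ at the goal and $R_d<0$ at disengagement. Action $a$ costs $c_a$, where $c_0=0$ and $c_1\ge\dots\ge c_K>0$. We write $V$ for the AI's optimal value function and $\pi^*$ for its optimal policy. Ties go to the cheapest action, and then to the largest index. As in [1], policies are described in terms of the human's position.

An *intervention window* is a maximal interval of states on which the AI is not idle. A policy is *three-window* if it has no intervention window, or exactly one, ending at $t_0$.

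## 4 Chainworlds and the Value of Holding

### 4.1 Chainworld humans follow thresholds

A *chainworld* human [1] has chainworld dynamics and plans optimally with a discount $\gamma\in(0,1)$. The rewards are $r_b<0$ for working, $r_\ell<0$ for losing progress, $r_g>0$ at the goal and $r_d>0$ at disengagement. Each intervention substitutes other values within these ranges, and the human acts optimally for the substituted values.

**Lemma 1 (Human thresholds).**

(a) Every chainworld human is a deterministic threshold human.

(b) For any chainworld dynamics and any thresholds with $t_a\le t_0$ for all $a$, some chainworld has these thresholds. Each intervention can be required to act on the discount alone or on the burden alone.

Part (a) is used without proof in [1]. We prove both parts in Appendix A.

### 4.2 A chainworld with two intervention windows

Let $N=4$, $p_g=p_\ell=p_{d0}=1$ and $p_d=0$. The human has $\gamma=\frac12$, $r_g=16$, $r_d=2$, $r_\ell=-1$ and $r_b=-10$. The burden intervention changes $r_b$ to $-1$, and the discount intervention is too weak to change any decision. The AI has $\beta=\frac12$, $R_g=12$ and $R_d=-34$, and pays $6$ per intervention.

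| State | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| Human: always abstain | 1 | −0.5 | −1.25 | −1.625 |
| Human: always work | −17.75 | −15.5 | −11 | −2 |
| Human: always work, lower burden | −0.875 | 0.25 | 2.5 | 7 |
| AI: $Q$-value of idling | **−17** | −8.5 | **−4** | −2 |
| AI: $Q$-value of lowering burden | −23 | **−8** | −6 | **0** |

The human never works unaided, and works in states $1,2,3$ when the burden is lowered. The bold entries solve the AI's Bellman equation. Hence the unique optimal policy intervenes in states $1$ and $3$, but not in state $2$. This contradicts the theorem "Chainworld AI policies" of [1]. The proof there omits the plan that lets the human move back and forth between states $1$ and $2$. All comparisons in the table are strict, so the example survives small perturbations, including to $p_d>0$.

Omitting this plan can cost almost the entire disengagement penalty. Take $p_g=p_{d0}=1$, $p_\ell=p_d=0$, $t_1=-1$, $t_0=N-1$ and $c_1=(1-\beta)|R_d|$. From state $0$, giving up is worth $\beta R_d$, and the value of pushing to the goal tends to $R_d$ as $N\to\infty$. Intervening once is worth $(1-\beta)R_d$.

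## 5 Theoretical Analysis: Which AI Policies Are Optimal?

Two human models are *AI equivalent* [1] if they lead to the same optimal AI policy once the states and actions of one are mapped to those of the other. To know which humans a chainworld can replace, we must therefore know which policies chainworlds express. We first bound the number of windows and then give the exact answer.

### 5.1 Optimal AI policies for progress humans

**Definition 3 (Plateau).** A plateau is an interval of states on which $p_g(n)$ and $q(n,\cdot)$ are constant, and on which $p_\ell(n)$ and $p_d(n)$ are constant except possibly in its first state.

**Theorem 1 (Shape of optimal AI policies).** For every progress human and all AI rewards:

(a) On each plateau, the cost $c_{\pi^*(n)}$ is first nonincreasing and then nondecreasing in $n$.

(b) If the states can be partitioned into $B$ plateaus, then $\pi^*$ has at most $B+1$ intervention windows.

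(c) For a threshold human, $\pi^*$ is idle above $t_0$ and has at most $K+1$ intervention windows. For every $K\ge1$, some chainworld attains this bound.

The proof is in Appendix B.2. It tracks how much the AI gains when the human works instead of abstaining. Once this gain starts to rise along a plateau, it keeps rising.

### 5.2 When three windows are enough

**Theorem 2 (Three-window dichotomy).** Fix chainworld dynamics and $\beta,R_g,R_d$.

(a) Let $p_{d0}=p_d$. Suppose that, for some $t_0$, the probability $q(n,0)$ is constant for $n\le t_0$, and $q(n,0)=\max_a q(n,a)$ for $n>t_0$. Then $\pi^*$ is three-window, for all $N$, $K$ and costs.

(b) Let $p_{d0}>p_d$. There is a cost $c_1$ such that, for every sufficiently large $N$, some chainworld with these dynamics and $K=1$ has two intervention windows.

The proof is in Appendices B.3 and C.1. Part (a) includes all threshold humans with $p_{d0}=p_d$, so it recovers the three-window conclusion of [1] for these dynamics. It also lets the success probability of each intervention grow with progress in any way.

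The experiments in [1] use an idle reward of $-0.5$, a disengagement reward of $-50$ and $\beta=0.99$. Absorbing the idle reward into the terminal values gives $R_d=0$, the limiting case in which postponing disengagement is worthless. This may be why holding went unnoticed.

### 5.3 The chainworld equivalence class

Fix $t\in\{-1,\dots,N-1\}$ and a policy $\pi$ that is idle above $t$.

**Definition 4 (Holds and approach runs).** A *hold* is a state $m<t$ with $\pi(m)\ne0$ and $\pi(m+1)=0$. If there is a hold, let $m^*$ be the last one, and let $n^*$ be the last idle state that is at most $t$.

A *run* is a maximal interval on which $\pi$ is a nonzero constant. An *approach run* is a run that lies below $m^*$ and contains no hold. For an approach run $J$ starting at $l$, set $e(J)=l-m$ if $m$ is the last hold before $l$ with $\pi(m)=\pi(l)$. Set $e(J)=0$ if there is no such hold.

**Theorem 3 (Exact class of chainworld policies).** Fix $\beta$, $N$ and $K$. There are a chainworld with $t_0=t$ and AI rewards for which $\pi^*=\pi$ if and only if all of the following hold.

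- **(C1)** The nonzero actions of $\pi$ appear in nondecreasing order.
- **(C2)** Every hold is the first state in which its action is used.
- **(C3)** If there is a hold, then some $\lambda,\mu\in(0,\beta]$ satisfy
$$F(|J|)<\mu^{e(J)}\ \text{ for every approach run } J,\qquad F(t-n^*+1)>\mu^{\,n^*-m^*},$$
where $F(s)=(1-\lambda\mu)(1+\lambda+\dots+\lambda^{s-1})$.

When these conditions hold, the chainworld and rewards can be chosen so that $\pi$ is the unique optimal policy.

The proof is in Appendices C.2 and C.3. Conditions (C1) and (C2) say that the AI moves to cheaper interventions as the human advances, and holds only where a new one starts to work. Condition (C3) says that one pair of discounted speeds, $\lambda$ forward and $\mu$ backward, must explain all the window lengths.

The AI rewards are part of the construction. Some such freedom is necessary, since with large enough costs no chainworld calls for any intervention. With this understanding, a human is AI equivalent to a chainworld under a given state mapping exactly when its optimal AI policy is the pullback of a policy satisfying (C1)–(C3) for some $t$.

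Without approach runs, (C3) holds for small $\mu$, because $F(s)\ge1-\lambda\mu$. We write policies as words in the following examples.

*One intervention.* For $K=1$, the chainworld policies are exactly $0^i1^s0^j$ and $0^i\,1\,0^g1^s0^j$.

*The most windows.* The policy $1\,0\,2\,0\cdots K\,0\,K$, with $t=2K$, has no approach run. It is therefore a chainworld policy with $K+1$ intervention windows.

*Condition (C3) is needed.* The policy $1\,1\,1\,2\,0\,2$, with $t=5$, satisfies (C1) and (C2). But $F(3)<1$ says $1+\lambda<\mu(1+\lambda+\lambda^2)$, and $F(2)>\mu$ says the reverse. No chainworld produces this policy.

## 6 Robustness: Humans Beyond the Chainworld

***Execution noise.*** Suppose a chainworld human takes the unintended action with a fixed probability below $\frac12$, or sometimes fails to carry out intended work as in [2]. This is a threshold human, so Theorems 1(c) and 2(a) apply.

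***Hyperbolic discounting.*** Suppose the human compares always working with always abstaining under a hyperbolic discount. This discount is a mixture of exponential ones [11]. For each exponential discount, the difference between the two plans increases with $n$ (Appendix A). The human is therefore a deterministic threshold human, and $\pi^*$ satisfies (C1)–(C3) by Appendix C.2.

***Fluctuating parameters.*** Suppose the human's rewards and discount are redrawn independently at each step, and the human plans with the current draw. Such noise is studied only by simulation in [1]. By Lemma 1, $q(n,a)$ is the probability that a random threshold lies below $n$, so this is a progress human. With $J$ possible draws, $J(K+1)+1$ plateaus cover the chain and Theorem 1(b) applies. For arbitrary noise, a number of windows independent of $N$ is still nearly optimal.

**Corollary 1 (Few windows under noise).** For every progress human with chainworld dynamics and every $\eta\in(0,1]$, some policy has at most $(K+1)/\eta+2$ intervention windows and loses at most $\eta\beta(R_g-R_d)/(1-\beta)$ from every state.

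The proof is in Appendix B.4.

***Monotonic chainworlds.*** In these worlds, parameters such as $p_d(n)$ may vary by state, provided the human's advantage from always working over always abstaining is nondecreasing. Appendix C.1 of [1] states that they are AI equivalent to chainworlds under the identity mapping. In fact they can express any pattern.

**Proposition 1.** For $K=1$, every policy in $\{0,1\}^N$ is uniquely optimal for some AI agent and some monotonic chainworld with nonincreasing $p_d(n)$.

The proof is in Appendix C.4. Thus the dependence on $B$ in Theorem 1(b) cannot be removed.

## 7 Conclusion and Future Work

We determined which AI policies are optimal in chainworlds, for any number of interventions. Three windows are guaranteed when disengagement risk is the same in every state. Otherwise the AI may hold the human at up to $K$ states, and chainworlds are more expressive than was stated before. The bound on the number of windows extends to noisy humans.

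Our results concern planning and do not say how quickly these policies can be learned. We also need responses to be monotone in progress, which we have not established for softmax action selection. Lasting effects of interventions, such as habituation, remain open. Finally, holding is a consequence of penalizing disengagement. A designer who does not want the AI to keep people engaged without advancing them should check the rewards for this effect.

## A Optimal Human Policies in Chainworlds

**Proof of Lemma 1(a).** Fix the parameters in force under one AI action, and set
$$\lambda_h=\frac{\gamma p_g}{1-\gamma+\gamma p_g},\quad \mu_h=\frac{\gamma p_\ell}{1-\gamma+\gamma p_\ell+\gamma p_d},\quad G=\frac{r_b}{1-\gamma},\quad D=\frac{\gamma p_dr_d+p_\ell r_\ell}{1-\gamma+\gamma p_d}.$$
The human's value $v$ under a stationary policy satisfies
$$v(n)=(1-\lambda_h)G+\lambda_hv(n+1)\qquad\text{or}\qquad v(n)=(1-\mu_h)D+\mu_hv(n-1),$$
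according to whether the human works at $n$ or abstains at $n\ge1$. Abstaining at $0$ gives $v_0=\gamma p_{d0}r_d/(1-\gamma+\gamma p_{d0})\ge D$. So always working and always abstaining have values
$$v^g(n)=G+\lambda_h^{N-n}(r_g-G)>G,\qquad v^d(n)=D+\mu_h^n(v_0-D)\ge D.$$
Note that $v^g$ is increasing and $v^d$ is nonincreasing.

Suppose an optimal stationary policy works at $n$ and abstains at $n+1$. Then
$$v(n)=\frac{(1-\lambda_h)G+\lambda_h(1-\mu_h)D}{1-\lambda_h\mu_h}.$$
This is a convex combination of $G$ and $D$ with positive weight on $G$. But optimality gives $v(n)>G$ and $v(n)\ge D$, a contradiction. So the policy has a threshold. In particular, the human works where $v^g>v^d$ and abstains where $v^g<v^d$. ∎

**Proof of Lemma 1(b).** First take $r_d=r_\ell=0$, so that $v^d=0$. With $x=r_g/|r_b|$, the sign of $v^g(N-j)$ is the sign of $x-\phi_j(\gamma)$, where
$$\phi_j(\gamma)=\frac{\lambda_h^{-j}-1}{1-\gamma}=\frac1{\gamma p_g}\sum_{i=0}^{j-1}\lambda_h^{-i}.$$
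This is strictly increasing in $j$. As $\gamma$ runs over $(0,1)$, it decreases strictly from $\infty$ to $j/p_g$.

Fix $x>N/p_g$ and define $\gamma_j$ by $\phi_j(\gamma_j)=x$ for $1\le j\le N$. Then $0=:\gamma_0<\gamma_1<\dots<\gamma_N<\gamma_{N+1}:=1$. A discount in $(\gamma_j,\gamma_{j+1})$ gives the threshold $N-j-1$, so any $t_0$ can be obtained. Any threshold at most $t_0$ is then obtained by raising $\gamma$, or by raising $x$ through a smaller burden. All comparisons can be kept strict, so they persist for $r_d>0>r_\ell$ close to zero. ∎

## B AI Policies for Progress Humans

### B.1 The Bellman equation and monotonicity

Put $\varepsilon=(1-\beta)/\beta$, $\rho=-\varepsilon R_d>0$ and $k_a=c_a/\beta$. Let $W=V-R_d$ and $\delta_n=W(n+1)-W(n)$. For $n<N$ we have $R_d\le V(n)\le\beta R_g$, so $0\le W(n)<W(N)$. With $\delta_{-1}=0$, define
$$L_n=p_\ell(n)\delta_{n-1}+p_d(n)W(n),\qquad E_n=p_g(n)\delta_n+L_n.$$
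Thus $E_n$ is the gain in expected next-state value when the human works instead of abstaining. The Bellman equation rearranges to
$$\varepsilon W(n)=\max_a\Big\{\rho-k_a+q(n,a)p_g(n)\delta_n-(1-q(n,a))L_n\Big\},\tag{1}$$
and its maximizers are the optimal actions.

Let $H_n(x)=\max_a\{q(n,a)x-k_a\}$. Its slopes lie in $[0,1]$, so both $H_n(x)$ and $x-H_n(x)$ are nondecreasing. Equation (1) gives two identities:
$$T_n:=H_n(E_n)=\varepsilon W(n)-\rho+L_n,\qquad Y_n:=E_n-H_n(E_n)=\rho-\varepsilon W(n)+p_g(n)\delta_n.\tag{2}$$

**Lemma 2.** For all $n$, $\delta_n\ge0$, and hence $E_n\ge0$.

*Proof.* Suppose not, and let $n$ be the first state with $\delta_n<0$. Since $W(N)>W(n)$, there is a first $m>n$ with $\delta_m\ge0$. Then $\delta_{n-1}\ge0$, $\delta_{m-1}<0$ and $W(m)<W(n)$. Apply (1) with $a=\pi^*(n)$ at both states:
$$\varepsilon W(n)\le\rho-k_a-(1-q(n,a))p_d(n)W(n)\le\rho-k_a-(1-q(m,a))p_d(m)W(m)\le\varepsilon W(m).$$
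The middle step uses the monotonicity of $q$ and $p_d$. This contradicts $W(m)<W(n)$. ∎

### B.2 Proof of Theorem 1

**Once $E_n$ rises on a plateau, it keeps rising.** Let $n,n+1,n+2$ lie in one plateau, with $E_{n+1}>E_n$. The function $H$ is the same in all three states, so $Y_{n+1}\ge Y_n$. By (2),
$$p_g(\delta_{n+1}-\delta_n)\ge\varepsilon\delta_n\ge0.$$
If $\delta_{n+1}=0$, then $\delta_n=0$, and $E_{n+1}=p_d(n+1)W(n)\le E_n$, a contradiction. So $\delta_{n+1}>0$. States $n+1$ and $n+2$ have the same $p_\ell$ and $p_d$, and therefore
$$T_{n+2}-T_{n+1}=(\varepsilon+p_d)\delta_{n+1}+p_\ell(\delta_{n+1}-\delta_n)>0.$$
Since $H$ is nondecreasing, $E_{n+2}>E_{n+1}$.

**Part (a).** On a plateau, $\pi^*(n)$ is a fixed function of $E_n$: it maximizes $q_aE_n-k_a$, where $q_a=q(n,a)$. Let $a$ and $a'$ be maximizers at $x$ and $x'$, with $0\le x<x'$. Then
$$(q_{a'}-q_a)x\le k_{a'}-k_a\le(q_{a'}-q_a)x'.$$
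This forces $q_{a'}\ge q_a$, and then $k_{a'}\ge k_a$. So the cost is a nondecreasing function of $E_n$, which is first nonincreasing and then increasing.

**Part (b).** Idling is the only free action. By (a), the idle states of each plateau form an interval, possibly empty. Removing at most $B$ intervals from the chain leaves at most $B+1$.

**Part (c).** Let $t_{\min}=\min_{0\le a\le K}t_a$. Outside $(t_{\min},t_0]$, idling maximizes $q(n,a)$, so the AI is idle by Lemma 2. If this interval is nonempty, then $t_{\min}$ is one of $t_1,\dots,t_K$, and the others cut it into at most $K$ plateaus. The argument of (b) gives at most $K+1$ windows. Tightness is the second example after Theorem 3. ∎

### B.3 Proof of Theorem 2(a)

The AI is idle above $t_0$ by Lemma 2. Let $q_0$ be the value of $q(n,0)$ for $n\le t_0$. Since $p_{d0}=p_d$ and $\delta_{-1}=0$, we have $L_n=p_\ell\delta_{n-1}+p_dW(n)$ for all $n\ge0$. Put
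$$P=q_0p_g,\qquad Q=(1-q_0)p_\ell,\qquad Z_n=\big(\varepsilon+(1-q_0)p_d\big)W(n)-\rho.$$
For $n\le t_0$, the surplus of the best action over idling is
$$S_n:=H_n(E_n)-q_0E_n=(1-q_0)T_n-q_0Y_n=Z_n+Q\delta_{n-1}-P\delta_n\ \ge0.\tag{3}$$
The AI intervenes exactly when $S_n>0$. The sequence $Z_n$ is nondecreasing, and $Z_0=S_0+P\delta_0\ge0$.

It suffices to rule out $S_n>0=S_{n+1}$ with $n<t_0$. Suppose this happens, and let $x=E_{n+1}$. For $0\le y\le x$ and every $a$,
$$(q(n,a)-q_0)y\le\max\{0,(q(n+1,a)-q_0)x\}\le k_a.$$
So $H_n(y)=q_0y$ on $[0,x]$, and $S_n>0$ forces $E_n>x$. Consequently
$$T_n=q_0E_n+S_n>q_0x=T_{n+1},\qquad Y_n\ge x-H_n(x)=Y_{n+1}.$$

The first inequality reads $(\varepsilon+p_d)\delta_n+p_\ell(\delta_n-\delta_{n-1})<0$. Thus
$$\delta_{n-1}>\delta_n\ge0.\tag{4}$$
In particular, $n\ge1$ and $Z_n>Z_{n-1}\ge0$.

The second inequality, together with (2) and $W(n+1)\ge W(n)$, gives
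$$0=S_{n+1}\ge(1-q_0)T_{n+1}-q_0Y_n\ge Z_n-(P-Q)\delta_n.$$
So $(P-Q)\delta_n\ge Z_n>0$, and hence $P>Q$.

We claim that $(P-Q)\delta_j\le Z_j$ for $0\le j\le t_0$. For $j=0$, this follows from (3). For $j\ge1$, (3) and induction give
$$P\delta_j\le Z_j+\frac{Q}{P-Q}Z_{j-1}\le\frac{P}{P-Q}Z_j.$$
Therefore $(P-Q)\delta_{n-1}\le Z_{n-1}<Z_n\le(P-Q)\delta_n$, which contradicts (4). ∎

### B.4 Proof of Corollary 1

Round $q$ down to $\hat q=\eta\lfloor q/\eta\rfloor$. Each $\hat q(\cdot,a)$ is nondecreasing and jumps at most $1/\eta$ times. By Theorem 1(b), the optimal policy $\hat\pi$ for the rounded human has at most $(K+1)/\eta+2$ windows.

Let $\hat V$ be the optimal value in the rounded model, and put $M=R_g-R_d$. By Lemma 2, $0\le\hat E_n\le\hat\delta_n+\hat W(n)\le M$. Replacing $\hat q$ by $q$ therefore raises each one-step backup of $\hat V$ by an amount in $[0,\beta\eta M]$. Bellman operators are monotone $\beta$-contractions, so in the true model $V^{\hat\pi}\ge\hat V$ and $V\le\hat V+\beta\eta M/(1-\beta)$. ∎

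## C Equivalence Proofs

### C.1 Deterministic humans and the proof of Theorem 2(b)

Consider a deterministic threshold human. Let $\bar w=\rho/(\varepsilon+p_d)$ and $U=W-\bar w$. Define
$$\lambda=\frac{p_g}{\varepsilon+p_g}\in(0,\beta],\quad \mu=\frac{p_\ell}{\varepsilon+p_\ell+p_d}\in[0,\beta],\quad \alpha_a=\frac{k_a-p_d\bar w}{\varepsilon+p_g},\quad h_a=\frac{-\alpha_a}{1-\lambda\mu}.$$
Equation (1) is equivalent to the following inequalities, with equality exactly for the optimal actions:
$$U(n)\ge\lambda U(n+1)-\alpha_a\quad\text{for each action } a \text{ with } t_a<n,\tag{5}$$
$$U(n)\ge\mu U(n-1)\quad\text{for idling at } 1\le n\le t_0.\tag{6}$$
At $n=0$, the right side of (6) is replaced by $u_0=\rho/(\varepsilon+p_{d0})-\bar w\le0$. An intervention that does not make the human work is worse than idling, by Lemma 2. So on $(t_{\min},t_0]$, the action $\pi^*(n)$ is either $0$ or $b(n):=\max\{a:t_a<n\}$.

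Iterating (5) for $s$ steps from a state $n>t_a$ gives
$$U(n)\ge F(s)h_a+\lambda^sU(n+s),\tag{7}$$
with equality if $\pi^*=a$ on $n,\dots,n+s-1$.

**Lemma 3.**

(i) $U(t_0+1)>0$.

(ii) If $n\le t_0$ is idle, then $U(n)\le0$.

(iii) If $t_{\min}<n<t_0$, then $U(n)\ge h_{b(n)}$.

(iv) If $m$ is a hold, then $U(m)=h_{b(m)}<0$.

*Proof.* (i) We have $U(N)=R_g-R_d-\bar w\ge R_g$ and $\alpha_0\le0$. Apply (5) with $a=0$ to the states above $t_0$.

(ii) For $n\ge1$, Lemma 2 gives $U(n)=\mu U(n-1)\le\mu U(n)$. For $n=0$, $U(0)=u_0$.

(iii) Combine (5) at $n$ with (6) at $n+1$.

(iv) At a hold, both inequalities used in (iii) are tight. If $h_{b(m)}\ge0$, then (7) and (i) give $U(m+1)>0$, contrary to (ii). ∎

**Proof of Theorem 2(b).** Here $u_0<0$, and $U(N)>0$ does not depend on $N$. Choose $c_1$ so that $\alpha_1>0$ is small enough that $h_1>u_0$ and $\lambda U(N)>\alpha_1$. By Lemma 1(b), take $t_1=-1$ and $t_0=N-1$, with $N\ge2$.

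Since $U(0)\ge h_1>u_0$, the AI intervenes at $0$. Since $U(N-1)>0$, it intervenes at $N-1$ by Lemma 3(ii). If it intervened everywhere, then $U(0)=F(N)h_1+\lambda^NU(N)$. As $N\to\infty$, this tends to $-\alpha_1/(1-\lambda)<h_1$, contrary to Lemma 3(iii). So for large $N$, some state in between is idle. ∎

### C.2 Proof that (C1)–(C3) are necessary

The argument applies to every deterministic threshold human, with $t=t_0$.

**(C1)** holds because $b$ is nondecreasing.

**(C2).** Suppose the action $a$ of a hold $m$ was used earlier. Then $b(m-1)=a$, so $U(m-1)\ge h_a=U(m)$. By (6), $U(m)\ge\mu U(m)$. This is impossible because $U(m)<0$.

**(C3).** First let $\mu>0$. Take an approach run $J$ with action $a$, first state $l$ and length $s$. Then $h_a\le h_{b(m^*)}<0$. Also $U(l)\ge\mu^{e(J)}h_a$: for $e(J)=0$ this is Lemma 3(iii), and otherwise it follows by iterating (6) from the hold with action $a$. Since $l+s\le m^*$, Lemma 2 gives $U(l+s)\le U(m^*)<0$. By equality in (7),
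$$\mu^{e(J)}h_a\le U(l)<F(s)h_a,$$
so $F(s)<\mu^{e(J)}$.

Next let $a=b(m^*)$. The states $m^*+1,\dots,n^*$ are idle. By (7) and Lemma 3(i),
$$\mu^{n^*-m^*}h_a=U(n^*)>F(t-n^*+1)h_a,$$
which gives the last inequality of (C3).

If $\mu=0$, then $U\ge0$ on $1,\dots,t$ by (6), so only state $0$ can be a hold. There is then no approach run, and (C3) is satisfied by any $\lambda$ and a small positive $\mu$. ∎

### C.3 Proof that (C1)–(C3) are sufficient

**The human.** Take $\lambda,\mu$ from (C3), or arbitrarily in $(0,\beta]$ if there is no hold. Set
$$p_g=\frac{\varepsilon\lambda}{1-\lambda},\qquad p_\ell=p_{d0}=\frac{\varepsilon\mu}{1-\mu},\qquad p_d=0.$$
These are probabilities because $\lambda,\mu\le\beta$. They give $U=V$, $u_0=\mu R_d$ and $c_a=\beta(\varepsilon+p_g)\alpha_a$.

Let $t_0=t$. For a used action $a$, let $t_a+1$ be the first state in which it is used. For an unused action, let $t_a=t$. Lemma 1(b) provides a chainworld with these thresholds. If $\pi$ never intervenes, we are done. Otherwise let $l_0$ be its first intervention state. By (C1), for $l_0\le n\le t$, the action $b(n)$ is the latest one used at or before $n$.

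**The case without holds.** Here $\pi$ intervenes exactly on $[l_0,t]$. Choose strictly decreasing costs and any $R_d<0$. Take $R_g$ so large that the value of $\pi$ is positive on $[l_0,t]$. This value is negative below $l_0$ and increasing on $[l_0,t]$. So idling is strictly worse on $[l_0,t]$, and $\pi$ is uniquely optimal.

**The case with holds: construction.** We build $V$ from left to right, together with numbers $h_a$, and set $\alpha_a=-(1-\lambda\mu)h_a$. For $l_0\le n\le t$, let
$$I_n=\Big[\mu V(n),\ \frac{V(n)+\alpha_{b(n)}}{\lambda}\Big],\qquad\text{of length }\ \frac{1-\lambda\mu}{\lambda}\big(V(n)-h_{b(n)}\big).$$
Fix $\eta\ge0$ and start from $V(l_0)=-1$. For $n=l_0,\dots,t$, apply two rules.

1. If $a=\pi(n)\neq0$ is first used at $n$, set
$$h_a=\begin{cases}V(n),& n\text{ is a hold},\\ V(n)-\eta,& n<m^*\text{ is not a hold},\\ h_{b(n-1)}+\eta,& n>m^*.\end{cases}$$
2. Set
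$$V(n+1)=\begin{cases}\text{right endpoint of }I_n,&\pi(n)\ne0,\\ \text{right endpoint of }I_n\text{, minus }\eta,& n=n^*,\\ \text{left endpoint of }I_n,& n<n^*,\ \pi(n)=\pi(n+1)=0,\\ \text{left endpoint of }I_n\text{, plus }\eta,& n<n^*,\ \pi(n)=0\ne\pi(n+1).\end{cases}$$

All these quantities are continuous in $\eta$.

**Three strict inequalities at $\eta=0$.** We claim that
$$h_a<0\ \text{ for each used }a,\qquad V(t+1)>0,\qquad V(n+1)>h_{b(n)}\ \text{ for }l_0\le n\le t.\tag{8}$$

Let $n<n'\le m^*$ be consecutive first-use states, with $a=\pi(n)$, and assume inductively that $V(n)=h_a<0$. By (C1) and (C2), the policy on $[n,n')$ is $a\,0^g$, $a^s$ or $a\,0^ga^s$, with $g,s\ge1$. In the first case, $V(n')=\mu^{g+1}h_a<0$. In the other two, $a^s$ is an approach run with $e=0$ and $e=g+1$ respectively, and (C3) gives
$$V(n')=\lambda^{-s}|h_a|\big(F(s)-\mu^e\big)<0.$$
So $h_a<0$ for every action first used at or before $m^*$. All later actions have $h_a=h^*:=h_{\pi(m^*)}<0$.

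Next, $V(n^*)=\mu^{n^*-m^*}h^*$. With $s=t-n^*+1$, (C3) gives
$$V(t+1)=\lambda^{-s}|h^*|\big(F(s)-\mu^{n^*-m^*}\big)>0.$$

Finally, suppose $V(n)\ge h_{b(n)}$, as is true at $l_0$. Then $V(n+1)\in I_n$, so $V(n+1)\ge\mu h_{b(n)}>h_{b(n)}$. For $n<t$, the number $h_{b(n+1)}$ equals $h_{b(n)}$ or $V(n+1)$, so the induction continues. This proves (8).

**Verification for small $\eta>0$.** The inequalities (8) persist, with margins bounded away from zero. With rule 1, they show that $h_a$ is negative and strictly increasing over the used actions. So the corresponding costs are positive and strictly decreasing. Give the unused actions any positive costs that preserve the order.

They also show that $V(n)\ge h_{b(n)}$, with equality exactly at holds. Thus $I_n$ is a single point at a hold and has positive length elsewhere. At idle states its length is bounded away from zero, so the perturbed points in rule 2 are interior.

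It follows that $V(n+1)\in I_n$, and that it is the right endpoint exactly when $\pi(n)\ne0$. For $n<t$, it is the left endpoint exactly when $\pi(n+1)=0$. These statements are (5) for $b(n)$ on $[l_0,t]$ and (6) on $(l_0,t]$, with equality exactly for the action of $\pi$. Costlier effective actions are strictly worse.

To finish, choose $R_d$ with $\mu^{l_0+1}R_d<-1$ and set $V(n)=\mu^{n+1}R_d$ for $n<l_0$. Idling at $l_0$ is then strictly worse than intervening. Set $R_g=\lambda^{t+1-N}V(t+1)>0$ and $V(n)=\lambda^{N-n}R_g$ for $n>t$. Now $V$ solves the Bellman equation, with $\pi(n)$ as the only maximizer in every state. ∎

### C.4 Proof of Proposition 1

Let $p_g=1$ and $p_\ell=0$, and suppose for now that the human works exactly when the AI intervenes. Choose $\beta$ with $\beta^N\ge1-\beta$. Set $R_d=-1$, $R_g=\beta^{-1/2}-1$ and $c_1=1-\beta$. Equation (1) becomes
$$W(n)=\max\{w_n,\ \beta W(n+1)\},\qquad w_n=\frac{\varepsilon}{\varepsilon+p_d(n)},\qquad W(N)=\beta^{-1/2}.$$
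Given $\pi$, define $W$ and $w$ backward:

- If $\pi(n)=1$, let $W(n)=\beta W(n+1)$ and $w_n=\beta^{1/2}W(n)$.
- If $\pi(n)=0$, let $W(n)=w_n=\beta^{1/2}W(n+1)$.

Then $\pi(n)$ is the unique maximizer in each state. Moreover, $w_n\le\beta^{1/2}W(n+1)\le w_{n+1}$ and $1-\beta\le\beta^N\le w_n\le1$. So the $w_n$ correspond to nonincreasing probabilities $p_d(n)$.

It remains to build the human. Take $\gamma\in(0,1)$, $r_g=1$ and $0<r_d<\gamma^N$. The value of always abstaining is $\gamma p_d(n)r_d/(1-\gamma+\gamma p_d(n))$, which lies in $[0,r_d]$ and is nonincreasing. The value of always working is increasing, so this is a monotonic chainworld. With $r_b=-1$, working is worth at most $\gamma-1<0$, and the human abstains. If the intervention moves $r_b$ close enough to $0$, always working is worth more than $r_d$ in every state, and the human works. ∎
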